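# Stopping Stochastic Mirror Descent With Exact Values and an Unknown Noise Bound: The Cost in General Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex minimization under a convex inequality constraint on a ball of radius $R$ in a normed space. Both functions can be evaluated exactly. Their subgradients come as unbiased estimates, bounded almost surely by an unknown constant $M$. A method must decide by itself, with fixed confidence, that it has reached accuracy $\varepsilon$. Let $A=MR/\varepsilon\ge2$, let $\Omega$ be the prox-function constant, and let $D$ be the Banach–Mazur distance to Euclidean space. If $M$ is known, $O(\Omega A^2)$ oracle calls suffice. For unknown $M$ we prove that, up to logarithmic factors, the optimal number $\mathcal N$ of calls satisfies $DA/\sqrt\Omega\lesssim A^2+\mathcal N\lesssim\Omega A^2+(DA)^{4/3}$. Both exponents are attained: $1$ in $\ell_p$ for $1\le p<2$, and $4/3$ in spaces of large dimension with $\Omega\le3$, which we construct. In particular, among spaces with bounded $\Omega$, the cost of stopping is dimension-free exactly when the spaces are uniformly isomorphic to Euclidean ones.

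## 1 Introduction

We ask how many oracle calls a stochastic first-order method needs if it must stop correctly without knowing the size of the stochastic subgradients. The question matters most in large dimension, where such methods are chosen because their complexity barely depends on the number of variables.

Mirror Descent goes back to [20], its stochastic version to [19], and switching between objective and constraint to [21]. Bayandina, Dvurechensky, Gasnikov, Stonyakin and Titov [10] combine these ideas. For exact subgradients they give a stopping rule that needs no Lipschitz constants, works in every norm, and costs nothing extra. For stochastic subgradients, with exact values of the constraint, they state a similar result in expectation. They leave open whether an adaptive method can have a large deviation guarantee [10, Sect. 4.2].

Stochastic accuracy certificates are available when a bound on the noise is given [6, 16]; see also [7]. Without such a bound, samples alone cannot give a certificate. This is the phenomenon of Bahadur and Savage [9], versions of which appear in optimization in [12, 14]. That argument does not apply when function values are exact, since values can expose a misleading sample. We show that the cost of doing so is governed by the geometry of the norm. We know of no earlier lower bound of this kind for stopping rules.

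The problem is
$$\min\{f(x):\ x\in X\subset E,\ g(x)\le0\},\tag{1}$$
where $E$ is an $n$-dimensional normed space, $X$ is convex and compact with non-empty interior, and $f,g$ are convex on $X$. We assume that (1) is feasible. For the complexity $\mathcal N_E(A)$ defined in Section 2 we prove, in every norm and for all $A\ge2$,
$$\frac{c\,DA}{\sqrt{\Omega\ln(DA)}}\ \le\ A^2+\mathcal N_E(A)\ \le\ C\Big(\Omega A^2+(DA)^{4/3}\ln^{1/3}(DA)\Big)\ln\ln(8A).\tag{2}$$
Neither power of $DA$ can be improved. On the $\ell_1$ ball with $n$ much larger than $A^2$, for example, a solution is found in $O(A^2\ln n)$ calls, while stopping takes $\sqrt n\,A$ calls up to logarithms. Thus the adaptivity of the deterministic method of [10] cannot be carried over to stochastic subgradients at the Mirror Descent rate, even with exact values of both functions.

The proofs use ideas from sketching and high-dimensional testing. The closest result in spirit is [4], which characterizes the norms having sketches of constant size. Detection of a shift from few linear measurements is studied in [5, 8], and for the operator norm with non-adaptive measurements in [18]. Other borrowed tools are credited where they are used.

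Section 2 fixes the model. Section 3 contains the two lower bounds. Section 4 describes a stopping rule and proves the two upper bounds.

**Notation:** $\|\cdot\|_*$ is the dual norm and $B$ is the unit ball of $E$. We write $(\cdot,\cdot)$ and $|\cdot|$ for a Euclidean inner product and its norm, and $\|\cdot\|_F$ for the Frobenius norm. The letter $\gamma$, with or without indices, denotes independent standard Gaussian variables or vectors. The constants $c,C>0$ are absolute, $C_p$ depends only on $p$, and all may change from line to line.

## 2 Mirror Descent Basics and Reliable Stopping

Let $d$ be a continuously differentiable prox-function that is $1$-strongly convex on $B$, with $0\le d\le\Omega/2$ there. Necessarily $\Omega\ge1$. In $\ell_p^n$ one can take $\Omega=1/(p-1)$ for $1<p\le2$, and $\Omega=C\ln(2n)$ for $p=1$. For $X\subset B$ put
$$\mathrm{Mirr}[x](z)=\arg\min_{u\in X}\{\langle z-\nabla d(x),u\rangle+d(u)\}.$$
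The following facts are standard.

**Lemma 1.** *Let $h>0$, $x^1=\arg\min_Xd$ and $x^{t+1}=\mathrm{Mirr}[x^t](hz_t)$. For all $u\in X$,*
$$\sum_{t=1}^N\langle z_t,x^t-u\rangle\le\frac{\Omega}{2h}+\frac h2\sum_{t=1}^N\|z_t\|_*^2.\tag{3}$$
*For independent centered random vectors $z_t\in E^*$,*
$$\mathbb E\Big\|\sum_tz_t\Big\|_*\le\Big(\Omega\sum_t\mathbb E\|z_t\|_*^2\Big)^{1/2}.\tag{4}$$

*Proof.* Summing the one-step inequality [10, Lemma 1] gives (3). For (4), take $X=B$, maximize (3) over $u$, take expectations and optimize $h$. ∎

Let $D$ be the least number for which some Euclidean norm on $E^*$ satisfies
$$\|y\|_*\le|y|\le D\|y\|_*.\tag{5}$$
This is the Banach–Mazur distance of $E$, and of $E^*$, to $\ell_2^n$. For $E=\ell_p^n$ with $1\le p\le2$ it equals $n^{1/p-1/2}$ [22].

A method may make two kinds of calls at a point $x\in X$, for either function $\phi\in\{f,g\}$.

- A *value call* returns $\phi(x)$.
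- A *subgradient call* returns a fresh random vector $G$, whose law depends only on $\phi$ and $x$, with $\mathbb EG\in\partial\phi(x)$ and $\|G\|_*\le M$ a.s.

An *instance* consists of $f$, $g$ and these laws, with some finite $M$. Let $x_*$ solve (1). As in [10], a point $x\in X$ is an *$\varepsilon$-solution* if $f(x)-f(x_*)\le\varepsilon$ and $g(x)\le\varepsilon$.

A randomized method is *$(\varepsilon,\sigma)$-reliable* if, on every instance, the probability that it stops with a point that is not an $\varepsilon$-solution is at most $\sigma$.

To define the complexity, normalize $X=B$ and $\varepsilon=1/A$, where $A\ge2$. A *budget* $(T,V)$ is *sufficient* if some $(\varepsilon,0.1)$-reliable method has the following property: on every instance with $M\le1$, with probability at least $0.9$, it stops after at most $T$ subgradient calls and $V$ value calls. Let $\mathcal N_E(A)$ be the least $N$ for which $(N,N)$ is sufficient. The method may thus be tuned to $M=1$. For larger $M$ it only has to avoid wrong answers.

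**Example 1.** Values are necessary, by the argument of [9]. Let $X=[-1,1]$ and $g\equiv-1$. Each of the objectives $\pm2\varepsilon x$ has an unbiased oracle that returns $0$ with probability arbitrarily close to one, and they have no common $\varepsilon$-solution. So a reliable method that never evaluates $f$ stops on the zero oracle with probability at most $2\sigma$.

The same effect shows that Theorem 6 of [10] does not hold as stated. Take $f(x)=x$, $d(x)=x^2/2$, and an unbiased oracle that returns a tiny positive number with probability $0.99$. With this probability Algorithm 4 of [10] stops after one step and returns $0$, whose error is $1$.

## 3 Lower Bounds

In this section $X=B$ and $\varepsilon=1/A$. All hard instances are linear.

### 3.1 Reduction to a Gaussian Shift

A method that stops early must have excluded every bias that rare, large samples could hide. This gives a test for a Gaussian shift.

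**Lemma 2.** *Let $(T,V)$ be sufficient, with $T\ge A^2$. Let $U:\mathbb R^m\to E^*$ be linear with*
$$\mathbb P\{\|U\gamma\|_*>1/2\}\le\frac1{100T}.\tag{6}$$
*Let $\mu$ be a finitely supported distribution on $\{w:\|Uw\|_*\ge5\varepsilon\sqrt T\}$, and let $k=\min\{V+1,m\}$. Then there are $k\times m$ matrices $P(\zeta)$, $\zeta\in\mathbb R^k$, with orthonormal rows, the $j$-th row depending only on $\zeta_1,\dots,\zeta_{j-1}$, such that*
$$\Lambda(\zeta)=\int\exp\Big((\zeta,P(\zeta)w)-\tfrac12|P(\zeta)w|^2\Big)\mu(dw)\tag{7}$$
*is the density, with respect to $N(0,I_k)$, of a law at total variation distance at least $0.6$ from $N(0,I_k)$.*

*Proof.* Let $\theta\sim N(0,I_m/T)$ and $s_t=\theta+\gamma_t$ for $t\le T$. Given $s=(s_1,\dots,s_T)$, the law of $\theta$ is $N(\bar\theta,I_m/(2T))$, where $\bar\theta=\sum_ts_t/(2T)$.

We define a test of an unknown vector $z\in\mathbb R^m$. Draw $s$ from its marginal law. Run the method with $g\equiv-1$, answer the subgradient calls for $f$ by $Us_1,Us_2,\dots$, and answer the value calls from
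$$f(x)=\big\langle U(\bar\theta+z/\sqrt{2T}),x\big\rangle.$$
Accept if the method stops within the budget and its output satisfies $f(\hat x)\ge-\varepsilon$. This takes at most $V+1$ adaptive linear measurements of $z$.

Suppose $z=\gamma+w$. Then $\theta=\bar\theta+\gamma/\sqrt{2T}$ and $s$ have the joint law above, and $f=\langle U\theta+\Delta,\cdot\rangle$ with $\Delta=Uw/\sqrt{2T}$. By (6) and $T\ge A^2$, we have $\|U\theta\|_*\le\varepsilon/2$ with probability at least $0.99$. Fix such a $\theta$. With probability at least $0.99$, all $T$ answers coincide with
$$G_t=U\theta+U\gamma_t\,\mathbf 1\{\|U\gamma_t\|_*\le1/2\}.$$
These vectors have mean $U\theta$ and norm at most $1$.

If $w=0$, they form a valid oracle with $M=1$, and $f\ge-\varepsilon/2$ on $B$. So the test accepts with probability at least $0.99(0.9-0.01)>0.8$.

Now let $w$ be in the support of $\mu$. Then $\|\Delta\|_*\ge3\varepsilon$ and $\min_Bf\le-2.5\varepsilon$, so an accepted output is not an $\varepsilon$-solution. Consider the oracle that returns $G_t$ with probability $1-\pi$ and $U\theta+\Delta/\pi$ with probability $\pi$. It is bounded and unbiased for $f$. By reliability, the run with answers $G_t$ is accepted with probability at most $0.1(1-\pi)^{-T}$. Letting $\pi\to0$, we see that the test accepts with probability at most $0.1+0.01+0.01<0.2$.

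By averaging, we can fix $s$ and the random choices of the method so that the acceptance probabilities for $w=0$ and for $w\sim\mu$ differ by at least $0.6$. By Gram–Schmidt orthogonalization and padding, we may assume that the test makes exactly $k$ measurements $\zeta_j=(v_j,z)$ with orthonormal $v_j$. Given the earlier measurements, $\zeta_j\sim N((v_j,w),1)$. Hence $\zeta\sim N(0,I_k)$ for $w=0$, while for $w\sim\mu$ its density is (7) with rows $v_j$. ∎

**Remark 1.** The lemma, and hence both lower bounds, also applies when the objective is known and only the constraint is unknown. Minimize $t$ over $B\times[-1,1]$ subject to $\langle a,x\rangle-t\le0$, in the norm $\|x\|+|t|$. If $\|a\|_*\ge2.5\varepsilon$, every $\varepsilon/4$-solution has $\langle a,x\rangle<-\varepsilon$. This is the only property of solutions used above. So the same proof covers $(\varepsilon/4,0.1)$-reliable methods in the oracle model of [10].

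### 3.2 Arbitrary Norm, Exponent 1

**Theorem 1.** *In every space, a sufficient budget with $T\ge A^2$ satisfies*
$$T(V+1)\ln(100T)\ge\frac{D^2A^2}{1200\,\Omega}.$$
*Consequently, the left inequality in (2) holds.*

*Proof.* Let $\mathsf T$ and $\mathsf C$ be the Gaussian type 2 and cotype 2 constants of $E^*$. These are the least constants such that, for all finite families $y_i\in E^*$,
$$\mathsf C^{-2}\sum_i\|y_i\|_*^2\le\mathbb E\Big\|\sum_i\gamma_iy_i\Big\|_*^2\le\mathsf T^2\sum_i\|y_i\|_*^2.$$
Kwapień's theorem states that $D\le\mathsf T\mathsf C$ [15, 22]. By the Gaussian Poincaré inequality, the variance of $\|\sum_i\gamma_iy_i\|_*$ is at most $\sum_i\|y_i\|_*^2$. With (4) this gives $\mathsf T^2\le2\Omega$. Hence there are non-zero $y_1,\dots,y_m$ such that, with $Ue_i=y_i$,
$$\Gamma^2:=\sum_i\|y_i\|_*^2\ge\frac{D^2}{4\Omega}\,\ell^2,\qquad\ell^2:=\mathbb E\|U\gamma\|_*^2.$$

Scale them so that $\ell=1/(4\sqrt{\ln(100T)})$. The function $\|U\cdot\|_*$ is $\ell$-Lipschitz, so Gaussian concentration [17] gives
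$$\mathbb P\{\|U\gamma\|_*>\ell(1+t)\}\le e^{-t^2/2}.$$
Taking $t=\sqrt{2\ln(100T)}$ proves (6).

Let $\mu$ give probability $\|y_i\|_*^2/\Gamma^2$ to the vector $5\varepsilon\sqrt T\,e_i/\|y_i\|_*$, and apply Lemma 2. For $\zeta\sim N(0,I_k)$ we have $\mathbb E(\zeta,P(\zeta)w)=0$, because the $j$-th row is independent of $\zeta_j$. Pinsker's and Jensen's inequalities give
$$2(0.6)^2\le-\mathbb E\ln\Lambda\le\frac{25\varepsilon^2T}{2\Gamma^2}\,\mathbb E\sum_i|Pe_i|^2=\frac{25\varepsilon^2Tk}{2\Gamma^2}.$$
Since $\Gamma^2\ge D^2/(64\,\Omega\ln(100T))$, the first claim follows.

For the second, take $T=V=\max\{\mathcal N_E(A),\lceil A^2\rceil\}$. If $T\ge DA$ there is nothing to prove. Otherwise $\ln(100T)\le C\ln(DA)$ and the first claim applies. ∎

### 3.3 Uniformly Convex Norm, Exponent 4/3

In Theorem 1 the hidden bias occupies one coordinate. We now hide it among many random directions. Every small set of measurements then sees only a slight increase of variance, while a fourth-power norm still sees the bias.

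**Theorem 2.** *Let $D_0\ge1$, $A\ge2$, $T\ge A^2$ and*
$$T\sqrt{V+1}\le D_0^2A^2/6400.$$
*For all sufficiently large $n$ there is an $n$-dimensional space with $\Omega\le3$ and $D\le3D_0$ in which $(T,V)$ is not sufficient. Consequently, for all $D_0\ge1$ and $A\ge2$, some space with $\Omega\le3$ and $D\le3D_0$ satisfies*
$$A^2+\mathcal N_E(A)\ge c\,(D_0A)^{4/3}.$$

*Proof.* All limits below are as $n\to\infty$, with $D_0,A,T,V$ fixed.

*The space.* Let $L=\lceil n^{3/2}\rceil$. For large $n$ there are $\xi_1,\dots,\xi_L\in\mathbb R^n$ such that, with $u_j=\xi_j/\sqrt n$:

- (a) $1/2\le|u_j|\le2$ for all $j$;
- (b) $\big(\sum_j(u_j,y)^4\big)^{1/4}\le2|y|$ for all $y$;
- (c) uniformly over half-spaces, the fraction of the $\xi_j$ in a half-space differs from its standard Gaussian measure by $o(1)$.

Indeed, take independent standard Gaussian vectors $\xi_j$. Property (a) holds with probability tending to one, by concentration. So does (c), by the Vapnik–Chervonenkis theorem [24]: half-spaces have VC dimension $n+1$, so the expected discrepancy is at most $C\sqrt{n\ln L/L}$. By the Chevet–Gordon inequality [17, Sect. 3.3], a standard Gaussian matrix acting from $\ell_2^n$ to $\ell_4^L$ has expected norm at most $\sqrt n+(3L)^{1/4}=(1+o(1))\sqrt n$. So (b) holds with probability at least $1/2-o(1)$.

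Define $E$ through its dual norm,
$$\|y\|_*^2=\frac{|y|^2}{D_0^2}+\Big(\sum_{j=1}^L(u_j,y)^4\Big)^{1/2}.$$
By (b), $|y|/D_0\le\|y\|_*\le\sqrt5\,|y|$, so $D\le3D_0$. The function $\frac12\|\cdot\|_4^2$ is $3$-smooth with respect to $\|\cdot\|_4$. Hence $\frac12\|\cdot\|_*^2$ is $3$-smooth with respect to $\|\cdot\|_*$. It is also strictly convex. By duality, $d=\frac32\|\cdot\|^2$ is continuously differentiable and $1$-strongly convex, so we may take $\Omega=3$.

*The noise and the shifts.* Put $U=D_0I/(4\sqrt n)$. By (a),
$$\mathbb E\Big(\sum_j(u_j,\gamma)^4\Big)^{1/2}\le\sqrt{48L}=o(n).$$
So $\|U\gamma\|_*\to1/4$ in probability, and (6) holds for large $n$. Let $\mu$ be uniform on the vectors $s\xi_j$, where $s=80\varepsilon\sqrt T/D_0$. Since $\|u_j\|_*\ge|u_j|^2\ge1/4$,
$$\|U(s\xi_j)\|_*\ge D_0s/16=5\varepsilon\sqrt T.$$

*The limit.* Suppose that $(T,V)$ is sufficient for infinitely many $n$, and pass to the limit along them. With $k=V+1$, Lemma 2 gives matrices $P_n(\zeta)$ and densities
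$$\Lambda_n(\zeta)=\frac1L\sum_j\psi_\zeta(P_n(\zeta)\xi_j),\qquad\psi_\zeta(v)=\exp\big(s(\zeta,v)-s^2|v|^2/2\big).$$

Fix $\zeta$. The rows of $P_n(\zeta)$ are orthonormal. So by (c) and the Cramér–Wold theorem, the empirical law of the points $P_n(\zeta)\xi_j$ converges weakly to $N(0,I_k)$. This holds however the matrices depend on $\zeta$ and on the $\xi_j$. As $\psi_\zeta$ is bounded and continuous, $\Lambda_n(\zeta)\to\mathbb E\psi_\zeta(\gamma)$.

The limit is the density of $N(0,(1+s^2)I_k)$ with respect to $N(0,I_k)$. By Scheffé's lemma the laws converge in total variation, so these two Gaussian laws are at distance at least $0.6$. However, their Kullback–Leibler divergence is
$$\frac k2\big(s^2-\ln(1+s^2)\big)\le\frac{ks^4}4\le\frac14,$$
by the assumption on $T\sqrt{V+1}$. Pinsker's inequality bounds the distance by $1/\sqrt8<0.6$, a contradiction.

For the last claim take $T=V=\lfloor c_0(D_0A)^{4/3}\rfloor$ with a small absolute constant $c_0$. If $T\ge A^2$, the first claim applies. Otherwise the claimed inequality holds in every space, including a Euclidean one. ∎

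## 4 Mirror Descent With a Reliable Stopping Rule

Let $X$ lie in a known ball of radius $R$. After translation and scaling, $X\subset B$. Throughout the section $\sigma\le0.1$ and $A=MR/\varepsilon\ge2$. The method knows neither $M$ nor $A$.

### 4.1 From Bias Tests to a Stopping Rule

We guess $M$, replace larger samples by zero, and use values to check whether this has introduced a bias.

A *$\delta$-tester* has access to independent copies of a random vector $\Xi$ with $\|\Xi\|_*\le1$, and to *measurements* of a vector $a\in E^*$. In a measurement it chooses $v\in E$ and $\rho>0$ and receives a number within $\rho$ of $\langle a,v\rangle$. Let $\beta=\mathbb E\Xi-a$. Whatever the measurement errors, the tester must accept with probability at least $3/4$ if $\beta=0$, and at most $1/4$ if $\|\beta\|_*\ge\delta$. Its *cost* is a deterministic bound on the total number of samples and measurements.

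We combine tests by a standard device from computing with noisy information; cf. [13].

**Lemma 3.** *Finitely many independently repeatable tests with costs $c_j$ can be combined into one test of cost $60\sum_jc_j$. It accepts with probability at least $0.9$ if each of them accepts with probability at least $3/4$. It accepts with probability at most $1/27$ if one of them accepts with probability at most $1/4$.*

*Proof.* Repeat each test until its acceptances outnumber its rejections by three. Accept if all tests finish within the stated cost. In the first case each test needs at most six repetitions in expectation, and Markov's inequality applies. In the second case one of the random walks reaches three with probability at most $3^{-3}$. ∎

Fix a basis $e_1,\dots,e_n$ of unit vectors of $E$. Fix a cube $\mathcal Q=x^\circ+\sum_i[-r,r]e_i$ such that the concentric cube of twice the size lies in $X$.

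**Algorithm 1. One Trial With Parameter $\eta\in(0,1)$**

1. Multiply $f$, $g$ and their stochastic subgradients by $\eta/\varepsilon$, so that the target accuracy is $\eta$. Replace every sample of norm greater than $1$ by $0$.
2. Set $N=\lceil5120\,\Omega/\eta^2\rceil$, $h=\eta/4$, $\tau=\eta/16$ and $x^1=\arg\min_Xd$.
3. For $t=1,\dots,N$:
   - Set $\tilde x^t=(1-\tau)x^t+\tau w^t$, with $w^t$ uniform on $\mathcal Q$.
   - Set $\phi_t=f$ if $g(\tilde x^t)\le\eta$ (a productive step), and $\phi_t=g$ otherwise.
   - Draw a sample $\Xi_t$ for $\phi_t$ at $\tilde x^t$, and set $x^{t+1}=\mathrm{Mirr}[x^t](h\Xi_t)$.
4. Set $\delta_k=k\eta/16$ for $k\le N$. Draw $t_1,\dots,t_N$ independently and uniformly from $\{1,\dots,N\}$.
5. Combine by Lemma 3 the $\delta_k$-testers at $\tilde x^{t_k}$, $k\le N$, and the $\delta_N$-testers at $\tilde x^t$, $t\le N$. Return the verdict.

A tester at $x=\tilde x^t$ receives fresh truncated samples for $\phi=\phi_t$. It measures $a_t\in\partial\phi(x)$, the mean of the untruncated sample, as follows. By scaling, let $v\in\operatorname{conv}\{\pm e_i\}$. Choose the least $j\ge1$ with $40Nn2^{-j}\le\rho$, put $s_j=4^{-j}\tau r$, and compute
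$$\Delta_j(v)=\frac{\phi(x+s_jv)+\phi(x-s_jv)-2\phi(x)}{s_j}.$$
These points lie in $X$. If $\Delta_j(v)>\rho$, abort and reject the trial. Otherwise return $(\phi(x+s_jv)-\phi(x))/s_j$. By convexity, $\langle a_t,v\rangle$ lies between the backward and forward difference quotients. So a returned answer always has error at most $\rho$.

**Algorithm 2. Stochastic Mirror Descent With Reliable Stopping**

For stages $l=1,2,\dots$:

1. Run $m_l=\lceil5\ln((l+1)^2/\sigma)\rceil$ independent trials with $\eta=2^{-l}$.
2. If more than half accept, stop. Return the productive point of this stage with the least value of $f$, or any point of $X$ if there is none.

**Theorem 3.** *Suppose that for each $\delta>0$ there is a $\delta$-tester of cost $\mathsf c(\delta)\ge1$, with $\mathsf c$ non-increasing. Then Algorithm 2 is $(\varepsilon,\sigma)$-reliable. With probability at least $1-\sigma$ it returns an $\varepsilon$-solution by the end of stage $\lceil\log_2A\rceil$. A trial makes at most $C\sum_{k\le N}\mathsf c(k\eta/16)$ oracle calls.*

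*Proof.* The bound on the calls follows from Lemma 3. To analyze a trial, compare it with an ideal trial that returns $\langle a_t,v\rangle$ instead of aborting. The real trial accepts only if the ideal one does, and they agree unless there is an abort.

*A trial rarely accepts wrongly.* Let $b_t$ be the mean of the truncated sample at $\tilde x^t$. Put $\beta_t=\|b_t-a_t\|_*$ and $\bar\beta=\sum_t\beta_t/N$. Since $\|\tilde x^t-x^t\|\le2\tau$ and $\|\tilde x^t-x_*\|\le2$, convexity and (3) give
$$\frac1N\sum_t\big(\phi_t(\tilde x^t)-\phi_t(x_*)\big)\le\frac\Omega{2hN}+\frac h2+2\tau+\frac1N\sum_t\langle b_t-\Xi_t,\tilde x^t-x_*\rangle+2\bar\beta.$$
Each of the first three terms is at most $\eta/8$. The fourth is an average of martingale differences and has variance at most $4/N$. It exceeds $\eta/8$ with probability at most $0.05$.

Outside this event, $\bar\beta\le\eta/4$ implies $\phi_t(\tilde x^t)-\phi_t(x_*)\le\eta$ for some $t$. That step is productive, since otherwise $g(\tilde x^t)-g(x_*)>\eta$. So $\tilde x^t$ is an $\varepsilon$-solution of the original problem.

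Now condition on the iterates and suppose $\bar\beta>\eta/4$. We use precision sampling, as in [3]. Either some $\beta_t\ge\delta_N$, or
$$\sum_{k\le N}\mathbb P\{\beta_{t_k}\ge\delta_k\}=\frac1N\sum_t\lfloor16\beta_t/\eta\rfloor\ge3.$$
In both cases, with probability at least $1-e^{-3}$, some tester faces a bias at least as large as its threshold. Thus, for every $M$, the probability that a trial accepts but has no $\varepsilon$-solution among its productive points is at most
$$0.05+e^{-3}+1/27<0.15.$$

*A trial with $\eta\le1/A$ usually accepts.* In this case no sample is truncated, so the ideal trial accepts with probability at least $0.9$. The scaled functions are $1$-Lipschitz. For a $1$-Lipschitz function $\psi$ of one variable, the integral of $\psi(u+s)+\psi(u-s)-2\psi(u)$ over an interval is at most $2s^2$, by telescoping.

Given $x^t$, the coordinates of $\tilde x^t$ are independent and uniform on intervals of length $2\tau r$. Hence $\mathbb E\Delta_j(e_i)\le4^{-j}$, for each of $f$ and $g$. By Markov's inequality and a union bound, with probability at least $0.95$,
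$$\Delta_j(e_i)\le40Nn2^{-j}\qquad\text{for all }t,i,j\text{ and both functions}.$$
Since $\Delta_j$ is convex and even, the same bound holds on $\operatorname{conv}\{\pm e_i\}$, and no abort occurs. So the real trial accepts with probability at least $0.85$.

*The stages.* A wrong output at stage $l$ requires more than half of its trials to accept wrongly. By Hoeffding's inequality this has probability at most $\exp(-2\cdot0.35^2m_l)\le\sigma/(l+1)^2$. The sum over $l\ge1$ is below $0.65\sigma$. In the same way, stage $\lceil\log_2A\rceil$ fails to stop with probability at most $\sigma/4$. ∎

### 4.2 Arbitrary Norm, Exponent 4/3

Use the Euclidean structure (5). We measure the bias directly in the directions of large noise, and estimate its Euclidean length in the others. The difficulty is that this splitting can have norm of order $D$ in $E^*$. The next lemma shows that, with ridge regularization, it preserves the bound (4) on averaged noise up to a constant.

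Let $\Sigma$ be the covariance of $\Xi$, so that $\operatorname{tr}\Sigma\le D^2$. Let $W_1,\dots,W_T$ be independent half-differences of pairs of samples. Put
$$S=\sum_jW_j\otimes W_j,\qquad\lambda=32D^2\ln(2T),\qquad H=S(S+\lambda I)^{-1},\qquad Q=I-H.$$

**Lemma 4.** *Let $Z$ be the average of $T$ fresh samples minus $\mathbb E\Xi$. Then*
$$\mathbb E\|HZ\|_*\le6\sqrt{\Omega/T},\qquad\mathbb E\|Q\Sigma Q\|_F^2\le256D^4\ln(2T)/T.$$

*Proof.* Let $S'=\sum_jW'_j\otimes W'_j$ be an independent copy of $S$. Let $\kappa$ be the least number with $S'\preceq\kappa(S+\lambda I)$. We first show that $\mathbb E\kappa\le4$.

Exchange each pair $W_j,W_j'$ independently with probability $1/2$. This preserves their joint law and the operator $F=S+S'+\lambda I$. Conditionally on the original vectors, $F^{-1/2}(S'-S)F^{-1/2}$ becomes a sum $\sum_j\pm Y_j$ with independent signs. Here
$$Y_j=\tilde W_j'\otimes\tilde W_j'-\tilde W_j\otimes\tilde W_j,\qquad\tilde W=F^{-1/2}W.$$
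We have $|\tilde W|^2\le D^2/\lambda$, and the $2T$ operators $\tilde W\otimes\tilde W$ sum to at most $I$. Therefore $\sum_jY_j^2\preceq(2D^2/\lambda)I$.

For symmetric $m\times m$ matrices with $\sum_jY_j^2\preceq vI$, the matrix Rademacher inequality [23, Theorem 4.1] states that
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_j\pm Y_j\Big)\ge t\Big\}\le me^{-t^2/(2v)}.$$
Apply it on the span of the $\tilde W$, with $m\le2T$ and $t=1/2$. With probability at least $1-1/(2T)$ we get $S'-S\preceq F/2$, and hence $\kappa\le3$. In all cases $\kappa\le TD^2/\lambda\le T$. So $\mathbb E\kappa\le4$.

Symmetrization and the comparison of signs with Gaussian variables give
$$\mathbb E\|HZ\|_*\le\frac2T\sqrt{\frac\pi2}\ \mathbb E\Big\|H\sum_j\gamma_jW_j'\Big\|_*.$$
Given all $W_j,W_j'$, the Gaussian vector on the right has covariance
$$HS'H\preceq\kappa S^2(S+\lambda I)^{-1}\preceq\kappa S.$$
Increasing the covariance of a centered Gaussian vector can only increase its expected norm. So by (4) the conditional expectation is at most
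$$\sqrt\kappa\ \mathbb E_\gamma\Big\|\sum_j\gamma_jW_j\Big\|_*\le\sqrt{\kappa\Omega T}.$$
This proves the first bound.

For the second, $\mathbb ES'=T\Sigma/2$ and $Q=\lambda(S+\lambda I)^{-1}$ imply
$$Q\Sigma Q=\frac2T\mathbb E[QS'Q\mid S]\preceq\frac{2\lambda}T\,\mathbb E[\kappa\mid S]\,I.$$
Multiply this bound on the operator norm by $\operatorname{tr}(Q\Sigma Q)\le D^2$ and take expectations. ∎

**Theorem 4.** *In every space there is an $(\varepsilon,\sigma)$-reliable method that, with probability at least $1-\sigma$, returns an $\varepsilon$-solution after at most*
$$C\Big(\Omega A^2+(DA)^{4/3}\ln^{1/3}(DA)\Big)\ln\frac{\ln A}\sigma$$
*oracle calls. In particular, the right inequality in (2) holds.*

*Proof.* We construct a $\delta$-tester of cost $O(T)$, where
$$T=\Big\lceil C_0\Big(1+\Omega/\delta^2+(D/\delta)^{4/3}\ln^{1/3}(2+D/\delta)\Big)\Big\rceil.$$
Put $\omega=D^2\sqrt{\ln(2T)}/T^{3/2}$. By increasing the absolute constant $C_0$, we can make $1/T$, $\Omega/(T\delta^2)$ and $\omega/\delta^2$ smaller than any given constant.

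Form $H$ and $Q$ as above. Let $y_1,y_2$ be the averages of two fresh batches of $T$ samples, each minus $a$. Thus $y_i=\beta+Z_i$. Consider
$$F_1=\|Hy_1\|_*,\qquad F_2=\frac1T\sum_{k=1}^T(\gamma_k,Qy_1)(\gamma_k,Qy_2).$$
The second statistic is a random sketch, as in [1], of a cross-product statistic of the kind used in [11].

Both statistics are continuous functions of the $2T$ numbers $(W_j,a)$ and $(Q\gamma_k,a)$. Measure these first with tolerance $1$, which confines them to a known compact set. Then measure them again with a sufficiently small tolerance. This gives $F_1$ within $\delta/100$ and $F_2$ within $\delta^2/100$.

Let $\varrho=|Q\beta|$ and $\Phi=\|Q\Sigma Q\|_F/T$. Given $S$, the mean of $F_2$ is $\varrho^2$. The variance of $(\gamma,u)(\gamma,v)$ is at most $2|u|^2|v|^2$. Conditioning on $y_1,y_2$, and then expanding $(Qy_1,Qy_2)$, we obtain
$$\operatorname{Var}(F_2\mid S)\le\frac2T\Big(\varrho^2+\frac{D^2}T\Big)^2+2\varrho^2\Phi+\Phi^2.$$
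By Lemma 4, $\Phi\le160\omega$ with probability at least $0.99$. On this event the variance is at most $C(\varrho^4/T+\varrho^2\omega+\omega^2)$. Now use Chebyshev's inequality for $F_2$ and Markov's inequality for $\|HZ_1\|_*$. For large $C_0$, with probability at least $0.97$,
$$\big|F_1-\|H\beta\|_*\big|\le\delta/10,\qquad|F_2-\varrho^2|\le(\varrho^2+\delta^2)/50.$$

If $\beta=0$, these give $F_1\le\delta/10$ and $F_2\le\delta^2/50$. If $\|\beta\|_*\ge\delta$, then by (5) either $\|H\beta\|_*\ge\delta/2$ or $\varrho\ge\delta/2$. In that case $F_1\ge0.4\delta$ or $F_2\ge0.2\delta^2$. So we obtain a tester by accepting when the computed values are at most $\delta/4$ and $\delta^2/10$, respectively.

The series $\sum k^{-2}$ and $\sum k^{-4/3}$ converge. By Theorem 3, a trial therefore costs at most
$$C\big(\Omega/\eta^2+(D/\eta)^{4/3}\ln^{1/3}(2D/\eta)\big).$$
Multiply by $m_l$ and sum over $\eta=2^{-l}$, $l\le\lceil\log_2A\rceil$. ∎

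Theorems 1 and 4 give the following characterization.

**Corollary 1.** *Fix $A\ge2$ and a family of spaces with uniformly bounded $\Omega$. Then $\mathcal N_E(A)$ is bounded on the family if and only if $D$ is.*

### 4.3 The $\ell_p$ Norms, Exponent 1

**Theorem 5.** *Let $E=\ell_p^n$ with $1\le p<2$, so that $D=n^{1/p-1/2}$. The number of calls in Theorem 4 can be replaced by*
$$C_p\big(\Omega A^2\ln(2D)+DA\ln(\Omega A)\big)\ln\frac{\ln A}\sigma.$$

*Proof.* Let $q\in(2,\infty]$ be the conjugate exponent. To construct a $\delta$-tester, put
$$K=\lceil\min\{D/\delta,D^2\}\rceil,\qquad T=\big\lceil C_p'\big(D^2/K+\Omega\ln(2K)\big)/\delta^2\big\rceil,$$
with $C_p'$ large. Let $y=\beta+Z$ be the average of $T$ samples minus $a$. Then $\mathbb E\|Z\|_q\le2\sqrt{\Omega/T}$ by (4), and $\mathbb E|Z|^2\le D^2/T$.

Following [2], put $z_i=y_i\mathcal E_i^{-1/q}$, with independent standard exponential variables $\mathcal E_i$. For $q=\infty$ this means $z=y$. Given $y$, the norm $\|z\|_\infty$ has the law of $\|y\|_q\mathcal E_1^{-1/q}$. Since $q>2$, we also have $\mathbb E|z|^2\le C_p|y|^2$. Assign the coordinates independently and uniformly to $K$ groups, and let $z^{(k)}$ be the restriction of $z$ to group $k$.

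Let $\nu=\delta/6$. To test group $k$, measure $(z^{(k)},\gamma)$ with tolerance $\nu/20$, and accept if the result has absolute value at most $\nu/4$. The acceptance probability is at least $3/4$ if $|z^{(k)}|\le\nu/10$. It is at most $0.6/\sqrt{2\pi}<1/4$ if $|z^{(k)}|\ge\nu$. Combine these $K$ tests by Lemma 3, keeping $z$ and the groups fixed.

If $\|\beta\|_q\ge\delta$, then with probability at least $0.98$ we have $\|y\|_q\ge\delta/2$ and $\|z\|_\infty\ge\nu$. The tester accepts with probability at most $0.02+1/27<1/4$.

If $\beta=0$, then with probability at least $0.97$,
$$|z|^2\le C_pD^2/T,\qquad m:=\|z\|_\infty^2\le C\Omega/T.$$
Given $z\ne0$, independence of the assignments yields
$$\mathbb E\exp\big(|z^{(k)}|^2/m\big)\le\exp\big((e-1)|z|^2/(Km)\big).$$
So with probability at least $0.99$ all groups satisfy
$$|z^{(k)}|^2\le2|z|^2/K+m\ln(100K).$$
For large $C_p'$ the right side is at most $(\nu/10)^2$. The tester accepts with probability at least $0.96\cdot0.9>3/4$.

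Its cost is $T+60K\le C_p(1+D/\delta+\Omega\ln(2D)/\delta^2)$. Apply Theorem 3, using $\sum_{k\le N}1/k\le1+\ln N$, and sum over the stages. ∎

With the standard prox-functions, Theorems 1 and 5 imply the following.

**Corollary 2.** *For $E=\ell_p^n$, $1\le p<2$ and $A\ge2$, the quantities $A^2+\mathcal N_E(A)$ and $A^2+n^{1/p-1/2}A$ agree within a factor $C_p\ln^2(nA)$.*

The case $p=1$ also covers the simplex $\{x\in\mathbb R^{2n}_+:\sum_ix_i\le1\}$. The upper bound applies to it directly. The lower bound transfers through the map $x\mapsto(x_i-x_{n+i})_{i\le n}$, which is onto the $\ell_1^n$ ball and preserves $M$.

## 5 Discussion

The prox-function bounds the cost of finding a solution. The further cost of stopping without knowing $M$ is determined, up to a power between $1$ and $4/3$, by the distance to Euclidean space. That power is not a function of $D$ and $\Omega$: the spaces $\ell_{4/3}^n$ and those of Theorem 2 both admit $\Omega=3$, and they lie at opposite ends of the range.

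The upper bounds count oracle calls only. They use exact values of both functions for finite differences, and we have not analyzed noisy values. The lower bounds are proved at fixed confidence, so we do not claim that the dependence on $\sigma$ is optimal. It remains open which logarithmic factors in (2) are necessary, and how small the dimension in Theorem 2 can be.
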